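\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cb}{C_b^\infty}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A Sharp Sensor Threshold for Functional Observers with Delay-Free Internal Dynamics under Mismatched Time-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many sensors a linear system with known time-varying state and measurement delays needs in order to have a functional observer with delay-free internal dynamics. Such an observer is an ordinary differential equation driven by finitely many delayed samples of the input and output. The delays are analytic, bounded together with all derivatives, bounded away from zero, and of rate uniformly below one. The maps $t\mapsto t-\tau(t)$ generate a group, and the answer is given by an isoperimetric constant $\iota$ of this group.

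For every $\rho>\iota$ and all large $n$, almost every plant with $n$ states and at least $\rho n$ outputs has a linear observer for every functional, with decoupled error dynamics and any prescribed decay rate. With fewer than $\iota n-O(1)$ outputs, almost every plant has no such observer, linear or Lipschitz nonlinear, of any order, for any nonzero functional. The second statement is proved when there is one state delay, or one measurement delay, or each measurement delay is also a state delay. This covers all systems with two delays. In the last two cases, $\iota=0$ exactly when the state delays generate an amenable group. For the plant of Trinh, Nam and Fernando, three sensors generically suffice when the delays are constant. Exactly $n+1$ are needed once the second measurement delay has an arbitrarily small nonresonant sinusoidal variation.
\end{abstract}

\section{Introduction}

Transport, communication and computation put delays into both the dynamics and the measurements of a control system, and in networks these delays seldom stay constant. A feedback law usually requires a functional $z(t)=Fx(t)$ of the present state. This functional must then be estimated from old data.

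Darouach \cite{Dar} gave existence conditions for functional observers of systems with state delays, with order equal to the number of functionals. Trinh, Nam and Fernando \cite{TNF} considered a state delay $\tau$ together with a different measurement delay $h$, and proposed three observer structures. Their Structure-A has no internal delay, so its error obeys an ordinary differential equation. Structures B and C feed back delayed copies of the observer state, and their stability is tested by sufficient matrix inequalities. When the rank conditions fail, the remedy in \cite{TNF} is to estimate a larger \emph{generalized functional}, which includes delayed states. That paper leaves open when such augmentation eventually succeeds, and it names time-varying delays as a direction for future work. The sequels \cite{TNN,Tr} enlarge the admissible constant delays.

Constant delays commute, so they can be treated with polynomial rings \cite{Son,LO}. For one time-varying delay, Quadrat and Ushirobira \cite{QU} constructed an Ore ring in which elimination remains possible. Otto, M\"uller and Radons \cite{OMR} showed that the dynamics of the single map $t\mapsto t-\tau(t)$ strongly affect the delay equation.

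Two mismatched time-varying delays raise a new difficulty. Applying them in the two possible orders gives the times
\[
t-\tau(t)-h\big(t-\tau(t)\big)\qquad\text{and}\qquad t-h(t)-\tau\big(t-h(t)\big),
\]
which generally differ. Each enlargement of the delayed state vector may therefore bring in more unknowns than the added measurements determine. The present paper shows that this competition decides whether a Structure-A observer exists.

The closest mathematical work concerns group rings. Tamari \cite{Tam} used a count of equations and unknowns to prove that elimination is possible over amenable groups. Bartholdi and Kielak \cite{Bar} proved the converse. Its key step is Bartholdi's construction, over any nonamenable group, of a matrix with independent rows and more rows than columns. That construction enlarges the generating set and loses a logarithmic factor in the expansion constant. Lemma~\ref{lem:hall} below gives the asymptotically optimal ratio for the given generators, which is what a sharp threshold requires.

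\medskip
\noindent\textbf{Contributions:}
For the delays specified in Section~II, we define a constant $\iota$ that depends only on the delays and on the equations in which they appear.
\begin{itemize}
\item If the ratio $p/n$ of outputs to states is at least a fixed $\rho>\iota$ and $n$ is large, a generic plant has a linear Structure-A observer of order $O(n)$ with bounded time-varying gains (Theorems~\ref{thm:design} and~\ref{thm:exist}).
\item Suppose there is one state delay, or the state delays generate a nonamenable group. If $p\le\iota n-O(1)$, then for almost every plant no Lipschitz Structure-A estimator keeps the error in a nonzero functional bounded for all inputs (Theorem~\ref{thm:no}). Decoupling is not assumed, and the order and the sampling delays are arbitrary.
\item For the three delay patterns listed in the abstract, the least number of sensors is therefore $\iota n+o(n)$ (Corollary~\ref{cor:thr}).
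\item For a constant $\tau$ and a trigonometric polynomial $h$, the threshold is computed explicitly. It depends on resonance and does not depend on the amplitude of the variation (Theorem~\ref{thm:trig}).
\end{itemize}
The negative results do not restrict Structures B and C. They show that below the threshold no increase of order can replace an internal delay loop.

\medskip
\noindent\textbf{Organization:}
The problem is stated in Section~II, and Section~III collects notation and three lemmas. Sections~IV and~V treat the two sides of the threshold. Section~VI evaluates it for trigonometric delays and gives an example. Section~VII concludes, and the three lemmas are proved in the Appendix.

\section{System Description and Problem Statement}

Let $\Cb$ denote the smooth functions on $\RR$, scalar or matrix valued, that are bounded together with each derivative. A \emph{delay map} is a map $a(t)=t-\tau_a(t)$, where $\tau_a\in\Cb$ is real analytic and
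\[
\inf\tau_a>0,\qquad \sup\dot\tau_a<1 .
\]
Let $S$ and $T$ be nonempty finite sets of known delay maps, with $k=|S|$ and $\ell=|T|$. Consider the plant
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+\sum_{a\in S}A_a\,x(a(t))+Bu(t),\qquad
y(t)=\sum_{c\in T}C_c\,x(c(t)),\qquad z(t)=Fx(t),
\end{equation}
where $x(t)\in\RR^n$, $u(t)\in\RR^m$, $y(t)\in\RR^p$, $m,p\ge1$, and all matrices are constant. The state equation holds for $t\ge0$. The input and the initial function are continuous. With
\[
\alpha(t)=t-\tau(t),\qquad \beta(t)=t-h(t),
\]
the plant of \cite{TNF} is the case $S=\{\alpha\}$, $T=\{\alpha,\beta\}$ with constant $\tau$ and $h$.

\medskip
\noindent\textit{Functional Observer Structure-A}

A \emph{Structure-A estimator} of order $q$ is a system
\begin{equation}\label{est}
\dot w(t)=\varphi\big(t,w(t),d(t)\big),\qquad
\hat z(t)=\psi\big(t,w(t),d(t)\big),\qquad
d(t)=\col_j\big(y(\theta_j(t)),\,u(\theta_j(t))\big),
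\end{equation}
with $w(t)\in\RR^q$. There are finitely many sampling maps $\theta_j$. They are locally Lipschitz, and $t-\theta_j(t)$ is nonnegative and bounded. They need not be related to the delays of the plant. The maps $\varphi,\psi$ are continuous and globally Lipschitz in $(w,d)$, uniformly on bounded time intervals.

The estimator is a \emph{Structure-A observer} of $z$ if $\hat z(t)-z(t)\to0$ for all inputs and initial conditions. The linear estimators
\begin{equation}\label{lin}
\dot w=N(t)w+\sum_j\big[G_j(t)\,y\circ\theta_j+J_j(t)\,u\circ\theta_j\big],\qquad
\hat z=P(t)w+\sum_jM_j(t)\,y\circ\theta_j
\end{equation}
include Structure-A of \cite{TNF} and all its augmented versions.

Fix $S$, $T$ and $m$. Let $p^*(n)$ be the least $p$ for which Lebesgue-almost every plant \eqref{plant} has a Structure-A observer of $z=x$. The problem is to find $p^*(n)$, and to decide whether a single functional can be estimated with substantially fewer sensors.

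\medskip
\noindent\textit{The isoperimetric constant of the delays}

Delay maps are increasing diffeomorphisms of $\RR$. Let $\Gamma$ be the group generated by $S\cup T$ under composition, written $ag=a\circ g$. Put $S_0=S\cup\{\id\}$ and $A_{\id}=A$. For a finite set $E\subset\Gamma$, define
\[
f_S(E)=|\{g\in\Gamma:S_0g\subseteq E\}|,\qquad f_T(E)=|\{g\in\Gamma:Tg\subseteq E\}| .
\]
The augmented delayed state $\col_{g\in E}\,x(g(t))$ satisfies $f_S(E)$ copies of the state equation and $f_T(E)$ copies of the output equation. It thus has $n(|E|-f_S(E))$ unknown inputs and $pf_T(E)$ measurements. The best attainable ratio is governed by
\begin{equation}\label{iota}
\iota=\inf\left\{\frac{|E|-f_S(E)}{f_T(E)}\;:\;E\subset\Gamma\text{ finite},\ f_T(E)>0\right\}.
\end{equation}

\section{Notation and Preliminaries}

A property is \emph{generic} if it holds outside a proper algebraic set. The $r$-jet of a function at a point is the list of its derivatives of orders $0,\dots,r$ there. For any differentiable $x:\RR\to\RR^n$, put
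\[
\cV x=\dot x-\sum_{a\in S_0}A_a\,x\circ a,\qquad \cY x=\sum_{c\in T}C_c\,x\circ c .
\]
Along a plant trajectory, $\cV x=Bu$ and $\cY x=y$. Extending the terminology of \cite{TNF}, a \emph{generalized functional} is a finite sum $\sum_gH_g(t)x(g(t))$ with $H_g\in\Cb$, $g\in\Gamma$ and $g(t)\le t$.

Every $g\in\Gamma$ is analytic, with $g-\id\in\Cb$ and $\inf\dot g>0$. Call a time $t$ \emph{free} if the points $g(t)$, $g\in\Gamma$, are distinct. The group is countable and each $g\ne\id$ has isolated fixed points, so all but countably many times are free. At a free time, the jets of finitely many functions $x\circ g$ can be prescribed independently.

Fix a free time $t_*$. Its orbit $\mathcal O=\Gamma t_*$ is countable, unbounded above, and consists of free times. Order $\Gamma$ by setting $g<g'$ when $g(t_*)<g'(t_*)$. This total order is invariant under left multiplication. Comparing inverses gives a total order invariant under right multiplication.

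The vertex isoperimetric constant of the state delays is
\[
\chi=\inf_{E\ne\emptyset}\frac{|S_0E\setminus E|}{|E|}=\inf_{f_S(E)>0}\frac{|E|-f_S(E)}{f_S(E)},
\]
where $E$ ranges over finite sets. Splitting $E$ along right cosets shows that $\chi$ can be computed inside the group $\langle S\rangle$ generated by $S$. By F{\o}lner's criterion \cite{Fol}, $\chi=0$ if and only if $\langle S\rangle$ is amenable. Abelian groups are amenable, and the free group on two generators is not. Moreover,
\begin{equation}\label{iotachi}
\iota=\frac{\chi}{1+\chi}\ \text{ if }\ell=1,\qquad
\frac{\chi}{1+\chi}\le\iota\le\chi\ \text{ if }T\subseteq S,\qquad
\iota=\chi\ \text{ if }T=S .
\end{equation}
The first two statements follow from $f_T(E)=|E|$ and from $f_S(E)\le f_T(E)\le|E|$, respectively. For the third, the set $E'=\{g:Sg\subseteq E\}$ has $f_T(E)$ elements, and $|S_0E'\setminus E'|\le|E\setminus E'|=|E|-f_S(E)$.

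The first lemma is a rank criterion of Hall type for matrices whose blocks repeat.

\begin{lemma}\label{lem:hall}
Let $M_1,M_2,\dots$ be finitely many matrices of independent variables, each with $n$ columns. Let $\Theta$ be a finite block matrix whose nonzero blocks are among the $M_i$. Suppose each $M_i$ occurs at most once in each block row and at most once in each block column. Let block row $R$ have height $n_R$ and $k_R$ nonzero blocks. For a set $\mathcal I$ of block rows, let $E(\mathcal I)$ be the set of block columns in which it has a nonzero block. If
\begin{equation}\label{hall}
(n+1)\,|E(\mathcal I)|>\sum_{R\in\mathcal I}(n_R+k_R-1)\qquad\text{for every nonempty }\mathcal I,
\end{equation}
then $\Theta$ has full row rank for generic real $M_i$.
\end{lemma}

\begin{remark}
Apply the lemma to the rows $\sum_{a\in S_0}M_aX_{ag}$, where $g$ ranges over any countable group and the $M_a$ are $n'\times n$. For almost all $M_a$ these rows are independent if $n'+k<(1+\chi)(n+1)$. By counting, they are never independent if $n'>(1+\chi)n$. This is the asymptotically sharp form, over $\RR$, of the construction in \cite{Bar}.
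\end{remark}

\begin{lemma}\label{lem:glue}
Let $\rho_1,\rho_2\ge0$, and suppose that $\Phi(E)=|E|-\rho_1f_S(E)-\rho_2f_T(E)$ is nonnegative for all finite $E\subset\Gamma$. Then $\Phi(E)\ge\Phi(\{\id\})$ for all finite nonempty $E$.
\end{lemma}

A \emph{trigonometric polynomial} is a real-valued finite linear combination of functions $e^{\mathrm i\omega t}$ with arbitrary real frequencies $\omega$. A \emph{translation} is a map $t\mapsto t+\text{const}$.

\begin{lemma}\label{lem:ax}
For $j=1,\dots,r$, let $\epsilon_j=\pm1$ and $\gamma_j=\id-h_j$, where $h_j$ is a nonconstant trigonometric polynomial with $\sup\dot h_j<1$. If $\gamma_r^{\epsilon_r}\cdots\gamma_1^{\epsilon_1}$ is a translation, then there is an index $j$ such that $\epsilon_{j+1}=-\epsilon_j$ and $\gamma_{j+1}^{\epsilon_{j+1}}\gamma_j^{\epsilon_j}$ is a translation.
\end{lemma}

The proofs of Lemmas~\ref{lem:hall}--\ref{lem:ax} are in the Appendix.

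\section{Existence and Design of Functional Observers above the Threshold}

For a finite set $Z\subset\Gamma$, let $d_Z=\col_{g\in Z}\big((\cY x)\circ g,\,(\cV x)\circ g\big)$. Call the plant \emph{reconstructible} if there are $Z$, $r$ and $K_i\in\Cb$ such that
\begin{equation}\label{rec}
x=\sum_{i=0}^rK_i\,d_Z^{(i)}\qquad\text{for every smooth }x:\RR\to\RR^n .
\end{equation}
Composing with $\gamma\in\Gamma$ gives a formula of the same kind for $x\circ\gamma$ in terms of $d_{Z\gamma}$. Formula \eqref{rec} may use derivatives and future values of the data. We first show how to remove both, using two elementary facts.

\emph{Division.} Let $\partial=d/dt$ and $\mathcal R=\sum_{i=0}^rR_i\partial^i$, with $R_i,N\in\Cb$. Comparing coefficients gives
\begin{equation}\label{div}
\mathcal R=(\partial-N)\mathcal Q+Q_{-1},\qquad
\mathcal Q=\sum_{i=0}^{r-1}Q_i\partial^i,\qquad
Q_r=0,\quad Q_{i-1}=R_i+NQ_i-\dot Q_i .
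\end{equation}

\emph{Comparison of orders.} The coefficients of an operator $x\mapsto\eta=\sum_{g,i}H_{g,i}(x\circ g)^{(i)}$ are unique, because free times are dense. Hence, if $\dot\eta-N\eta$ contains at most first derivatives of $x$, then $\eta$ contains no derivatives of $x$.

\begin{thm}\label{thm:design}
Suppose the plant is reconstructible. For every $B$, $F$ and $\lambda>0$ there is an observer \eqref{lin}, with coefficients in $\Cb$ and $\theta_j\in\Gamma$, whose error satisfies
\[
\hat z-z=Pe,\qquad \dot e=N(t)e
\]
after a fixed finite time. The transition matrix of $N$ decays uniformly at rate $\lambda$. The order is at most $n_1n$, where $n_1$ depends only on $S$, $Z$ and $r$.

If $A$ is Hurwitz, there is also an exponentially convergent observer of this form in which $w-e$ is a generalized functional.
\end{thm}

\begin{proof}
Throughout, $d$ stands for $d_{Z'}$, where $Z'$ is a finite set of elements with $g(t)\le t$ that is enlarged when necessary. We first take $x$ smooth.

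\emph{Step 1: augmentation.} Choose $L>r$ so large that $g\omega(t)\le t$ for all $t$, all $g\in Z$ and all words $\omega$ of length $L$ in the letters of $S$. Let $\xi$ stack the vectors $x\circ\omega$ over the words of length less than $L$. Call the length of $\omega$ the level of its block. Then
\[
\partial(x\circ\omega)=\dot\omega\Big[A\,x\circ\omega+\sum_{a\in S}A_a\,x\circ a\omega+(\cV x)\circ\omega\Big].
\]
At level $L-1$, substitute \eqref{rec} for $x\circ a\omega$. This gives $\dot\xi=N_0\xi+\mathcal Rd$, with $\mathcal R$ of order $r$. The rows of $N_0$ at level $j$ involve only levels $j$ and $j+1$. For $i\ge1$, the coefficient $R_i$ vanishes outside level $L-1$.

Divide $\mathcal R$ by $\partial-N_0$ as in \eqref{div}. For $0\le i<r$, the recursion shows that $Q_i$ vanishes at all levels below $L-r+i$, and in particular at level $0$. With $\zeta=\xi-\mathcal Qd$ and $G=Q_{-1}$, we obtain
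\begin{equation}\label{zeta}
\dot\zeta=N_0\zeta+Gd,
\end{equation}
and the level-$0$ block of $\zeta$ is $x$. By comparison of orders, $\zeta$ is a generalized functional.

The matrix $N_0$ is bounded and block triangular. Its diagonal blocks $\dot\omega A$ have transition matrices $e^{A(\omega(t)-\omega(s))}$. If $A$ is Hurwitz, then $N_0$ is uniformly exponentially stable, and a copy of \eqref{zeta} gives the last assertion of the theorem.

\emph{Step 2: assignment of the decay rate.} Fix $a\in S$, and put $\gamma=a^L$ and $\Delta=\sup_t(t-\gamma(t))$. Let $\Omega(t,s)$ be the transition matrix of $N_0$. Choose smooth functions $\pi_1,\pi_2,\varsigma_1,\varsigma_2$ with a common period such that $\pi_1+\pi_2=1$, $\varsigma_j\ge0$, $\varsigma_j\not\equiv0$, and
\[
\varsigma_j(t)\pi_j(s)=0\qquad\text{for }0\le t-s\le\Delta .
\]
For instance, let $\pi_j$ vanish on an interval of length $2\Delta$ in each period, and support $\varsigma_j$ in the second half of that interval. Define
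\[
\Xi_j(t)=\int_{\gamma(t)}^t\Omega(t,s)\pi_j(s)G(s)d(s)\,ds .
\]
Since $\varsigma_j\Xi_j=0$, we have
\begin{equation}\label{fir}
\dot\Xi_j=(N_0-\varsigma_jI)\Xi_j+\pi_jGd-\dot\gamma\,\Omega(t,\gamma(t))\,(\pi_jGd)\circ\gamma .
\end{equation}
The transition matrix of \eqref{fir} is $\Omega(t,s)\exp(-\int_s^t\varsigma_j)$. After multiplying $\varsigma_j$ by a large constant, it decays uniformly at rate $\lambda'=\lambda+1$.

Variation of constants in \eqref{zeta} gives
\[
\zeta=\Xi_1+\Xi_2+\eta_0,\qquad \eta_0(t)=\Omega(t,\gamma(t))\,\zeta(\gamma(t)).
\]
Here $\eta_0$ is a generalized functional. By \eqref{rec} and the choice of $L$, it also equals a differential operator of order $r$ applied to $d$. Division by $\partial+\lambda'$ defines $\eta_1,\dots,\eta_{r+1}$ and $\bar G_i\in\Cb$ successively by
\[
(N_0+\lambda'I)\eta_i=(\partial+\lambda')\eta_{i+1}+\bar G_id .
\]
The order in $d$ drops by one at each step, so $\eta_{r+1}=0$. By comparison of orders, each $\eta_i$ is a generalized functional. The vectors $\zeta_i=\zeta-\eta_i$ satisfy $\zeta_0=\Xi_1+\Xi_2$, $\zeta_{r+1}=\zeta$, and
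\begin{equation}\label{casc}
\dot\zeta_{i+1}=-\lambda'\zeta_{i+1}+(N_0+\lambda'I)\zeta_i+(G+\bar G_i)d,\qquad 0\le i\le r .
\end{equation}
Equations \eqref{fir} and \eqref{casc} form a bounded block triangular system of order $(r+3)\dim\zeta$, driven by $d$. Its diagonal blocks decay at rate $\lambda'$, so the whole system decays at rate $\lambda$. Its state contains $x$. The observer is a copy of this system, with $\cV x$ replaced by $Bu$ and $\cY x$ by $y$.

Finally, \eqref{zeta}--\eqref{casc} involve only $x$ and $\dot x$ on a bounded window of the past. By approximation they hold for $C^1$ functions. They therefore hold on every plant trajectory once that window lies in $t>0$.
\end{proof}

\begin{remark}
The two integrators \eqref{fir} are damped alternately, at times when their correct value is zero. This is a smooth version of the classical resetting realization of finite-memory filters \cite{TM}.
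\end{remark}

\begin{thm}\label{thm:exist}
Let $\rho>\iota$. There are $n_0$ and $n_1$, depending only on $S$, $T$ and $\rho$, with the following property. If $n\ge n_0$ and $p\ge\rho n$, then the plant is reconstructible for generic $(A,A_a,C_c)$. For every $B$ and $F$ it then has the observers of Theorem~\ref{thm:design}, of order at most $n_1n$.
\end{thm}

\begin{proof}
\emph{Step 1: choice of the unknowns.} Let $\nu:\Gamma\to\{0,1,2,\dots\}$ have finite support, and put $|\nu|=\sum_g\nu_g$. The unknowns will be the first $\nu_g$ Taylor coefficients of $x\circ g$. The numbers of Taylor coefficients of the state and output equations at $g$ that involve only these unknowns are
\[
\nu_g^S=\max\Big\{0,\ \min\big(\nu_g-1,\ \min_{a\in S}\nu_{ag}\big)\Big\},\qquad
\nu_g^T=\min_{c\in T}\nu_{cg}.
\]
Define $\Psi(\nu)=\sum_g(\nu_g-\nu_g^S-\rho\nu_g^T)$. If $\nu$ equals $j\ge1$ on $E$ and $0$ elsewhere, then
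\[
\Psi(\nu)=j\big(|E|-f_S(E)-\rho f_T(E)\big)+f_S(E).
\]
Since $\rho>\iota$, this is negative for suitable $E$ and $j$. Among all $\nu$ with $\Psi(\nu)<0$, fix one with least $|\nu|$, and put $\varepsilon_0=-\Psi(\nu)>0$. This choice does not depend on $n$ or $p$.

Consider the finite-dimensional spaces
\[
V=\bigoplus_g\CC[s]/(s^{\nu_g}),\qquad V_S=\bigoplus_g\CC[s]/(s^{\nu_g^S}),\qquad V_T=\bigoplus_g\CC[s]/(s^{\nu_g^T}).
\]
Let $\Sigma$ be the set of $\sigma\in V_S$ with $\sigma_g(0)\ne0$ whenever $\nu_g^S>0$. Then $\dim\Sigma\le|\nu|$. For $\sigma\in\Sigma$, $a\in S_0$ and $c\in T$, define $D,L_a:V\to V_S$ and $L'_c:V\to V_T$ by truncating
\[
(Df)_g=\sigma_g\,\frac{df_g}{ds},\qquad (L_af)_g=f_{ag},\qquad (L'_cf)_g=f_{cg}.
\]

\emph{Step 2: expansion of subspaces.} For a nonzero subspace $U\subseteq V$, put $U_S=DU+\sum_aL_aU$ and $U_T=\sum_cL'_cU$. We claim that
\begin{equation}\label{expand}
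\dim U_S+\rho\dim U_T\ge\dim U+\varepsilon_0 .
\end{equation}
Let the position $(i,g)$ denote the coefficient of $s^i$ in component $g$. Order positions first by $i$ and then by $g$. The \emph{pivots} of a subspace are the lowest nonzero positions of its nonzero elements. Their number equals its dimension. Let $W_g$ be the set of $i$ for which $(i,g)$ is a pivot of $U$, and put $\bar\nu_g=\nu_g-|W_g|$.

The order on $\Gamma$ is left invariant. Hence, if $i<\nu_g^T$ and $i\in W_{cg}$, then $(i,g)$ is a pivot of $L'_cU$. So the indices $i<\nu^T_g$ for which $(i,g)$ is not a pivot of $U_T$ lie in $[0,\nu_{cg})\setminus W_{cg}$ for every $c$. There are at most $\bar\nu_g^T$ of them.

Now let $Y$ be the set of $i<\nu_g^S$ for which $(i,g)$ is not a pivot of $U_S$. As before, $Y$ is disjoint from $W_{ag}$ for all $a\in S_0$, so $|Y|\le\bar\nu_{ag}$. Further, if $f$ has lowest position $(i+1,g)$ with $i<\nu_g^S$, then $Df$ has lowest position $(i,g)$, because $\sigma_g(0)\ne0$. Thus
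\[
Y\cup(Y+1)\subseteq[0,\nu_g)\setminus W_g ,
\]
which gives $|Y|\le\bar\nu_g-1$ when $Y$ is nonempty. Therefore $|Y|\le\bar\nu_g^S$. Summing over $g$,
\[
\dim U_S+\rho\dim U_T\ \ge\ \sum_g\big(\nu_g^S-\bar\nu_g^S\big)+\rho\sum_g\big(\nu_g^T-\bar\nu_g^T\big)
=\dim U+\Psi(\bar\nu)-\Psi(\nu).
\]
Since $|\bar\nu|<|\nu|$, minimality gives $\Psi(\bar\nu)\ge0$. This proves \eqref{expand}.

\emph{Step 3: the rank condition is generic.} Introduce an extra $n\times n$ matrix $A_*$, and let $\mathcal P$ be the space of complex tuples $(A_*,A_a,C_c)$. For $X\in V^n$, consider
\begin{equation}\label{hom}
A_*DX-\sum_{a\in S_0}A_aL_aX=0,\qquad\sum_{c\in T}C_cL'_cX=0 .
\end{equation}
Suppose the $n$ components of $X$ span a subspace $U$ of dimension $j\ge1$. Each of the $n$ rows of the first equation imposes $\dim U_S$ independent linear conditions on its own coefficients. Each of the $p$ rows of the second imposes $\dim U_T$. By \eqref{expand}, the total is at least $n(j+\varepsilon_0)$.

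The pairs $(\sigma,X)$ with $\dim U=j$ form a variety of dimension at most $|\nu|+jn+|\nu|^2$. Let $\mathcal B\subseteq\mathcal P$ be the set of tuples for which \eqref{hom} has a nonzero solution for some $\sigma\in\Sigma$. It is constructible, and
\[
\dim\mathcal B\le\dim\mathcal P+|\nu|+|\nu|^2-n\varepsilon_0 .
\]
Take $n_0>(|\nu|+|\nu|^2)/\varepsilon_0$. Then $\mathcal B$ has positive codimension. It is invariant under simultaneous left multiplication of $A_*$ and the $A_a$ by an invertible matrix. Its slice $A_*=I$ therefore also has positive codimension. Consequently, for a generic real plant, the matrix $\Theta(\sigma)$ of \eqref{hom} with $A_*=I$ satisfies
\begin{equation}\label{rank}
\operatorname{rank}\Theta(\sigma)=n|\nu|\qquad\text{for all }\sigma\in\Sigma .
\end{equation}

\emph{Step 4: reconstruction.} At time $t$, let $X_g$ and $\sigma_g$ be the truncated Taylor series in $s$ of $x(g(t+s))$ and $1/\dot g(t+s)$. Then $\Theta(\sigma)X$ lists Taylor coefficients of $(\cV x)\circ g$ and $(\cY x)\circ g$ at $t$. The function $t\mapsto\sigma$ is in $\Cb$ and stays in a compact subset of $\Sigma$. By \eqref{rank}, the left inverse $(\Theta^{\mathsf T}\Theta)^{-1}\Theta^{\mathsf T}$ is in $\Cb$.

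Choose $g_0$ with $\nu_{g_0}\ge1$. The left inverse expresses $X_{g_0}(0)=x(g_0(t))$ in terms of the data. Composing with $g_0^{-1}$ gives \eqref{rec}, with $Z$ and $r$ depending only on $\nu$.
\end{proof}

\begin{remark}
The design consists of the left inverse of one matrix, followed by the recursion \eqref{div}. The numbers $\nu_g$ play a role similar to the offsets in the structural analysis of differential-algebraic equations \cite{Pry}. The dimension count in Step~3 is of a type that is standard for general representations of quivers \cite{Sch,Rei}.
\end{remark}

\section{Nonexistence of Functional Observers below the Threshold}

In Lemma~\ref{lem:jets} and Theorem~\ref{thm:no} we assume that $k=1$ or $\chi>0$. Put $\kappa=0$ if $k=1$, and $\kappa=(k-1)/\chi$ otherwise. The relevant range of $p$ is
\begin{equation}\label{few}
p+\ell-1\le\iota\,(n+1-\kappa).
\end{equation}
In this range the state is independent of any finite collection of past samples and their derivatives.

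\begin{lemma}\label{lem:jets}
Under \eqref{few}, almost every $(A,A_a,C_c)$ has the following property. Let $t_0\in\mathcal O$, let $Z\subset\mathcal O\cap(-\infty,t_0]$ be finite, and let $r\ge0$. Then a smooth $x$ can be chosen with any prescribed $r$-jet at $t_0$ and any prescribed $r$-jets of $\cV x$ and $\cY x$ on $Z$.
\end{lemma}

\begin{proof}
There are countably many triples $(t_0,Z,r)$. It suffices to prove that the property is generic for each of them.

\emph{Step 1: the static equations.} For $g$ with $g(t_0)\in Z$, consider the block rows
\begin{equation}\label{static}
\sum_{a\in S_0}A_aX_{ag},\qquad\sum_{c\in T}C_cX_{cg}
\end{equation}
in the unknowns $X_g\in\RR^n$. Delete the block column of $X_{\id}$. We verify \eqref{hall} for the remaining matrix.

Take a nonempty set of $i$ state rows and $j$ output rows. Let $E\subset\Gamma$ be the set of indices that they involve before the deletion. Let $b_0$ be the number of these rows that involve $\id$, and put $b=|E\setminus\{\id\}|-i$. Condition \eqref{hall} reads
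\begin{equation}\label{need}
(n+1)b+b_0>(k-1)i+(p+\ell-1)j .
\end{equation}
We have $i\le f_S(E)$ and $j\le f_T(E)$. Lemma~\ref{lem:glue} with $(\rho_1,\rho_2)=(1+\chi,0)$ gives $b\ge\chi i$. Next we claim that
\begin{equation}\label{bj}
b\ge\iota j,\qquad\text{with strict inequality if }b_0=0 .
\end{equation}
Apply Lemma~\ref{lem:glue} with $(\rho_1,\rho_2)=(1,\iota)$. If $\ell\ge2$, it gives $|E|-1-i\ge\iota j$, and \eqref{bj} follows. If $\ell=1$, it gives
\[
|E|-i-\iota|E|\ge1-\iota>0,
\]
where the last inequality follows from \eqref{iotachi}. For $b_0=0$ this yields $b>\iota|E|\ge\iota j$. For $b_0>0$ it yields $b\ge\iota(|E|-1)$. No output row involves $\id$, because $cg(t_0)<t_0$. Hence $j\le|E|-1$ in this case, which completes the proof of \eqref{bj}.

Condition \eqref{few} forces $n+1-\kappa>0$. Therefore
\[
(k-1)i+(p+\ell-1)j\le\kappa b+(n+1-\kappa)\,\iota j\le(n+1)b,
\]
and the last inequality is strict if $b_0=0$. This proves \eqref{need}. By Lemma~\ref{lem:hall}, there are real matrices for which $X_{\id}$ and all the values \eqref{static} can be prescribed independently.

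\emph{Step 2: restoring the derivative.} Put $\cV_\varepsilon x=\varepsilon\dot x-\sum_{a\in S_0}A_a\,x\circ a$. The $r$-jets at $t_0$ of $x$, $(\cV_\varepsilon x)\circ g$ and $(\cY x)\circ g$ are linear functions of the $(r+1)$-jets of finitely many $x\circ g'$. The latter jets are independent, since $t_0$ is free. The matrix of this linear map is polynomial in $(\varepsilon,A_a,C_c)$.

At $\varepsilon=0$, the map acts on each order of derivative separately, by the map of Step~1 up to signs. It is therefore onto for the matrices found there. It remains onto for some small $\varepsilon\ne0$. Dividing the $A_a$ by $\varepsilon$ gives a plant for which it is onto with $\varepsilon=1$. Hence one of its maximal minors at $\varepsilon=1$ is a nonzero polynomial in the plant matrices.
\end{proof}

\begin{thm}\label{thm:no}
Suppose that $k=1$ or $\chi>0$, and that \eqref{few} holds. Then almost every $(A,A_a,C_c)$ has the following property. Let $(A,B)$ be controllable, let $F\ne0$, and take any estimator \eqref{est} with any initial state $w(0)$. There is a smooth input, vanishing for $t\le0$, for which the plant started from rest gives
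\[
\sup_{t\ge0}\|\hat z(t)-z(t)\|=\infty .
\]
In particular, no nonzero functional has a Structure-A observer of any order.
\end{thm}

\begin{proof}
Take a plant with the property of Lemma~\ref{lem:jets}. We may assume that $F$ is one nonzero row. Suppose the error is bounded for every input in the Fr\'echet space $\mathcal U$ of smooth functions that vanish for $t\le0$.

\emph{Step 1: a uniform bound.} For each $K$, the set of inputs whose error never exceeds $K$ is closed in $\mathcal U$. By Baire's theorem, one of these sets has an interior point $\bar u$. A basic neighbourhood in $\mathcal U$ constrains an input only on a bounded interval. Hence there is $t_1\ge0$ such that the error is at most $K$ for every input $\bar u+u$ with $u\in\mathcal U$ vanishing on $(-\infty,t_1]$.

\emph{Step 2: trajectories hidden from the samples.} For $t_0\in\mathcal O$, define finite sets of times by
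\[
Z_0=\{t_0\}\cup\{\theta_j(t_0)\}_j,\qquad Z_{i+1}=Z_i\cup\bigcup_{g\in S\cup T}g(Z_i).
\]
Choose $t_0$ so large that $Z_{q+1}\subset(t_1,t_0]$. Let $\sigma=(\sigma_0,\dots,\sigma_q)\in\RR^{q+1}$. Lemma~\ref{lem:jets} gives a smooth $x^*$ such that
\[
Fx^*(t_0+s)=\sum_{i=0}^q\sigma_is^i+O(s^{q+1})
\]
and such that $\cV x^*$ and $\cY x^*$ have zero $q$-jets on $Z_{q+1}\cap\mathcal O$. Multiply $x^*$ by a cutoff equal to one near $Z_{q+2}\cap\mathcal O$ and to zero near $Z_{q+2}\setminus\mathcal O$. Both $\mathcal O$ and its complement are invariant under $\Gamma$. So $\cV x^*$ and $\cY x^*$ now have zero $q$-jets on all of $Z_{q+1}$.

There is an input $u_\sigma\in\mathcal U$, vanishing on $(-\infty,t_1]$ and near $Z_{q+1}$, whose response $x$ from rest equals $x^*$ at every point of $Z_{q+1}$. To construct it, treat the points $t\in Z_{q+1}$ in increasing order. Add a smooth input $v$ with compact support in an open interval that ends at $t$. Take this interval shorter than every delay, and to the right of $t_1$ and of the earlier points. The earlier values are unchanged, and $x(t)$ changes by $\int e^{A(t-s)}Bv(s)\,ds$. By controllability, this vector is arbitrary.

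The difference $x-x^*$ vanishes on $Z_{q+1}$, and $\cV(x-x^*)$ has zero $q$-jets there. Differentiating the state equation shows, by induction on $i\le q$, that $x-x^*$ has zero $i$-jets on $Z_{q+1-i}$. In particular, it has zero $q$-jets on $Z_1$. Hence the output has zero $q$-jets on $Z_0$.

Carry out this construction for a basis of $\RR^{q+1}$ and extend it linearly. The $\theta_j$ are locally Lipschitz. So the samples $d_\sigma$ and the functional $z_\sigma$ produced by $u_\sigma$ satisfy, for some $K_1$ and all $0\le s\le1$,
\begin{equation}\label{hidden}
\|d_\sigma(t_0+s)\|\le K_1\|\sigma\|s^{q+1},\qquad
\Big|z_\sigma(t_0+s)-\sum_{i=0}^q\sigma_is^i\Big|\le K_1\|\sigma\|s^{q+1}.
\end{equation}

\emph{Step 3: the estimator cannot store $\sigma$.} Under the input $\bar u+u_\sigma$, the state $w(t_0)\in\RR^q$ depends continuously on $\sigma\in\RR^{q+1}$. By the Borsuk--Ulam theorem, every sphere $\|\sigma\|=R$ contains a point for which the inputs $\bar u\pm u_\sigma$ give the same $w(t_0)$.

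Let $0<\delta\le1$. By \eqref{hidden} and Gronwall's inequality, the two estimates differ by at most $K_2R\delta^{q+1}$ on $[t_0,t_0+\delta]$. The two true functionals differ by $2z_\sigma$. Equivalence of norms on polynomials of degree at most $q$ gives
\[
\max_{0\le s\le\delta}\Big|\sum_{i=0}^q\sigma_is^i\Big|\ge K_3R\delta^q .
\]
The constants $K_1$, $K_2$ and $K_3>0$ do not depend on $R$ or $\delta$. Both errors are at most $K$, so
\[
2K\ge R\delta^q\big(2K_3-(2K_1+K_2)\delta\big).
\]
Fixing a small $\delta$ and letting $R\to\infty$ gives a contradiction.
\end{proof}

\begin{remark}[Predictors and cascades]
The theorem uses only one initial state and does not require the estimator to be stable. It therefore also excludes linear estimators that contain predictor integrals $\int_{\theta(t)}^te^{\Lambda(t-s)}d(s)\,ds$, or delay lines between blocks arranged without feedback, when the delays involved are smooth. Started from rest, each such integral and each delayed block state solves an ordinary differential equation driven by finitely many samples.
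\end{remark}

\begin{remark}[Bounded inputs]
Suppose in addition that the delays have a common period $L$. Let the estimator be \eqref{lin}, with $w(0)=0$, bounded uniformly continuous coefficients, and globally Lipschitz $\theta_j$. Then convergence already fails for a bounded smooth input.

Indeed, assume convergence for all such inputs. Let $u\in\mathcal U$ have compact support, and let $e_i$ be the error caused by $u(\cdot-iL)$. Each $e_i$ vanishes before time $iL$ and tends to zero. If $\sup_t\|e_i(t)\|$ did not tend to zero, a sufficiently sparse sum of these shifted inputs would be a bounded input with an error not tending to zero. By the Arzel\`a--Ascoli theorem, the estimators shifted by $iL$ have a locally uniform limit along a subsequence. The limit has zero error for all compactly supported $u\in\mathcal U$, and by causality for all $u\in\mathcal U$. This contradicts Theorem~\ref{thm:no}.
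\end{remark}

The two halves combine as follows.

\begin{corol}\label{cor:thr}
Suppose that $|S|=1$, or $|T|=1$, or $T\subseteq S$. Then
\[
\lim_{n\to\infty}\frac{p^*(n)}{n}=\iota .
\]
The limit is the same if, in the definition of $p^*(n)$, an observer is required for only one nonzero functional, which may depend on the plant. If $|T|=1$ or $T\subseteq S$, then $p^*(n)=o(n)$ if and only if $\langle S\rangle$ is amenable.
\end{corol}

\begin{proof}
Theorem~\ref{thm:exist} gives the upper bound. The lower bound is trivial if $\iota=0$. If $\iota>0$, then either $k=1$ or, by \eqref{iotachi}, $\chi>0$. Almost every pair $(A,B)$ is controllable, so Theorem~\ref{thm:no} gives the lower bound for both definitions. The last assertion follows from \eqref{iotachi} and F{\o}lner's criterion.
\end{proof}

\section{The Threshold for Trigonometric Delays}

Let $\alpha(t)=t-\tau(t)$ and $\beta(t)=t-h(t)$ be distinct delay maps. When $\tau$ is constant and $h$ is not, define the \emph{resonance order} $\mu$ as the least positive integer for which $\mu\tau$ is a period of $h$. If there is no such integer, put $\mu=\infty$ and $1/\mu=0$. This is the nonresonant case.

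\begin{thm}\label{thm:trig}
Let $\tau$ and $h$ be trigonometric polynomials.
\begin{itemize}
\item[(i)] Let $S=\{\alpha\}$ and $T=\{\alpha,\beta\}$, with $\tau$ constant. If $h$ is constant, then $p^*(n)\le3$. If $h$ is nonconstant, then
\[
p^*(n)=o(n)\ \text{ for }\mu<\infty,\qquad p^*(n)=n+1\ \text{ for }\mu=\infty\text{ and every }n .
\]
In the last case, for $p\le n$, almost every plant has no Structure-A observer of any nonzero functional.
\item[(ii)] Let $S=\{\alpha,\beta\}$, with $\tau$ constant and $h$ nonconstant. Then $\chi=1-1/\mu$. Hence $p^*(n)/n$ tends to $1-1/\mu$ if $T=S$, and to $(1-1/\mu)/(2-1/\mu)$ if $|T|=1$.
\item[(iii)] Let $S=\{\alpha,\beta\}$ and $T\subseteq S$, where both delays may vary. Then $p^*(n)=o(n)$ if and only if
\[
\tau(t)+h\big(t-\tau(t)\big)=h(t)+\tau\big(t-h(t)\big)\qquad\text{for all }t .
\]
\end{itemize}
\end{thm}

\begin{proof}
\emph{The group.} Let $\tau$ be constant and $h$ nonconstant. We first show that
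\begin{equation}\label{pres}
\langle\alpha,\beta\rangle=\langle\alpha,\beta\mid\alpha^\mu\beta=\beta\alpha^\mu\rangle,
\end{equation}
with no relation if $\mu=\infty$. The relation clearly holds. Using it, every word reduces either to a power of $\alpha$ or to
\[
\alpha^{i_r}\beta^{\epsilon_r}\cdots\alpha^{i_1}\beta^{\epsilon_1}\alpha^{i_0},\qquad r\ge1,\quad\epsilon_j=\pm1,
\]
where $h(\cdot+i_j\tau)\ne h$ whenever $\epsilon_{j+1}=-\epsilon_j$. Nonzero powers of $\alpha$ are not the identity. Each factor $\alpha^{i_j}\beta^{\epsilon_j}$ has the form $\gamma_j^{\epsilon_j}$ of Lemma~\ref{lem:ax}. If the displayed word were the identity, some $\beta^{-\epsilon_j}\alpha^{i_j}\beta^{\epsilon_j}$ occurring in it would be a translation. Then $\beta(t+c_1)=\beta(t)+c_2$, where $c_1$ or $c_2$ equals $-i_j\tau$. This says that $h(t+c_1)-h(t)=c_1-c_2$. Since $h$ is bounded, $c_1=c_2$, and so $h(\cdot+i_j\tau)=h$. This contradiction proves \eqref{pres}.

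Let $\bar\Gamma$ be the quotient of \eqref{pres} by the central subgroup $\langle\alpha^\mu\rangle$, or the group itself if $\mu=\infty$. It is the free product of a cyclic group of order $\mu$ and an infinite cyclic group. Form the graph whose vertices are the cosets $\langle\alpha\rangle g$, with one edge for each $g\in\bar\Gamma$, joining $\langle\alpha\rangle g$ to $\langle\alpha\rangle\beta g$. By the normal form for free products, this graph is a tree \cite{Ser}.

\emph{Part (i), $\mu=\infty$.} Let $E$ meet $v\ge1$ cosets. Each of them contains some $g\in E$ with $\alpha g\notin E$, so $|E|-f_S(E)\ge v$. Each element counted by $f_T(E)$ is an edge between two of these cosets, so $f_T(E)\le v-1$. Thus $\iota\ge1$, and Theorem~\ref{thm:no} applies for all $p\le n$.

Now let $p=n+1$. The signed maximal minors of $C_\beta$ and $C_\alpha$ form rows $\eta_1,\eta_2$ with $\eta_1C_\beta=0$ and $\eta_2C_\alpha=0$. Put $H_1=\eta_1C_\alpha$ and $H_2=\eta_2C_\beta$. Then
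\[
H_1x=\eta_1(\cY x)\circ\alpha^{-1},\qquad H_2x=\eta_2(\cY x)\circ\beta^{-1}.
\]
Consider $\col(sI-A-\delta A_\alpha,\,H_1,\,H_2)$. A point $(s,\delta)\in\CC^2$ and a kernel direction have $n+1$ parameters. They impose $n+2$ independent conditions on $(A,A_\alpha,H_1,H_2)$. So the tuples for which the rank drops somewhere have a proper Zariski closure. This closure is invariant under rescaling $H_1$ and $H_2$.

Up to such rescaling, every pair of nonzero rows arises from $C_\alpha=\col(C',0)$ and $C_\beta=\col(0,C'')$ with $C',C''$ invertible. Hence, for a generic plant, the matrix has full column rank on all of $\CC^2$. By the Nullstellensatz it has a left inverse over $\RR[s,\delta]$. Reading $s$ as differentiation and $\delta$ as the delay by $\tau$ gives \eqref{rec}. Theorem~\ref{thm:design} now yields $p^*(n)=n+1$.

\emph{Part (i), $h$ constant.} Let $p=3$, and apply the same count to $\col(sI-A-\delta_1A_\alpha,\ \delta_1C_\alpha+\delta_2C_\beta)$ with $\delta_1\delta_2\ne0$. There are $n+2$ parameters and $n+3$ conditions. A generic plant therefore has a left inverse over $\RR[s,\delta_1^{\pm1},\delta_2^{\pm1}]$, which gives \eqref{rec}.

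\emph{Part (i), $\mu<\infty$.} Take $E=\{\alpha^i,\alpha^i\beta:0\le i\le\mu J+1\}$. Then $|E|-f_S(E)\le2$. The elements $\alpha^{\mu j}$, $0\le j\le J$, are all counted by $f_T(E)$. Letting $J\to\infty$ gives $\iota=0$.

\emph{Part (ii).} Let a nonempty finite set $E\subset\bar\Gamma$ meet $v$ cosets and contain $v_0\le|E|/\mu$ of them entirely. The set $E\cup\alpha E$ lies in these $v$ cosets and has at least $|E|+v-v_0$ elements. Because the graph is a tree, at least $|E|-v+1$ elements of $\beta E$ lie outside these cosets. Thus
\[
|S_0E|\ge(2-1/\mu)|E| .
\]
For a finite set $E$ in the group \eqref{pres}, let $E_i\subset\bar\Gamma$ consist of the points with at least $i$ preimages in $E$. Then $|E|=\sum_i|E_i|$ and $|S_0E|\ge\sum_i|S_0E_i|$. Hence $\chi\ge1-1/\mu$.

For the reverse inequality with $\mu=\infty$, take $E=\{\alpha^i:0\le i<J\}$, for which $|S_0E\setminus E|\le J+1$. For $\mu<\infty$, take $E=\{\alpha^i\beta^j:0\le i<\mu J,\ 0\le j<J\}$. It has $\mu J^2$ elements, and $\beta\alpha^i\beta^j\in E$ whenever $\mu\mid i$ and $j<J-1$. Hence
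\[
|S_0E\setminus E|\le J+\mu J^2-J(J-1).
\]
Letting $J\to\infty$ gives $\chi=1-1/\mu$. The limits follow from \eqref{iotachi} and Corollary~\ref{cor:thr}.

\emph{Part (iii).} The displayed identity says that $\alpha\beta=\beta\alpha$, and then the group is amenable. Suppose the maps do not commute. If one of $\alpha$, $\beta$, $\beta^{-1}\alpha$, $\alpha\beta^{-1}$ is a translation, the group is generated by a constant delay map and a nonconstant one that do not commute. Their resonance order is at least two, so the group is nonamenable by (ii). Otherwise, Lemma~\ref{lem:ax} shows that no nonempty reduced word in $\alpha^{\pm1},\beta^{\pm1}$ is the identity. The group is then free, and again nonamenable. Corollary~\ref{cor:thr} completes the proof.
\end{proof}

\textit{Example 1:} Let $\tau=1$ and $h(t)=2+\epsilon\sin\omega t$, with $0\le\epsilon<1/(2\pi)$. All statements concern almost every plant.

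\textit{Case 1:} Take $S=\{\alpha\}$, $T=\{\alpha,\beta\}$ and $\epsilon=0$. Three sensors suffice for every $n$. If $A$ is Hurwitz, Step~1 of Theorem~\ref{thm:design} gives an observer with constant gains that estimates a generalized functional.

\textit{Case 2:} Keep this pattern, and take $\omega=1$ and $\epsilon>0$. No positive integer is a multiple of $2\pi$, so $\mu=\infty$. A plant with $100$ states now needs $101$ sensors, even for one scalar functional and however small $\epsilon$ is.

\textit{Case 3:} Take $S=T=\{\alpha,\beta\}$ and $\epsilon>0$. The frequencies $\omega=2\pi,\ \pi,\ 2\pi/3,\ 1$ give $\mu=1,\ 2,\ 3,\ \infty$. The critical ratios $p/n$ are $0,\ 1/2,\ 2/3,\ 1$. For $\omega=2\pi/3$, condition \eqref{few} excludes every $p\le(2n-4)/3$.

\textit{Case 4:} Take $S=\{\alpha,\beta\}$, $y(t)=Cx(t-1)$, $\omega=1$ and $\epsilon>0$. Then $\iota=1/2$ and $\kappa=1$. Every $p\le n/2$ is excluded, while $p\ge0.51n$ suffices for large $n$.

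\section{Conclusion}

For the delay patterns of Corollary~\ref{cor:thr}, the number of sensors per state that a functional observer with delay-free internal dynamics needs is asymptotically an isoperimetric constant of the delays. Above this constant, augmentation by delayed states succeeds for generic large plants and leads to an explicit linear design. Below it, for almost every plant, higher order, further samples and Lipschitz nonlinearities all fail.

The negative result concerns exact convergence for all inputs. It does not exclude approximate estimation or observers with internal delay loops. Its sharp form remains unproved for one pattern, which requires at least three distinct delays: several state delays that generate an amenable group, with further measurement delays that make $\iota$ positive. The size of the $o(n)$ term in the general upper bound is also left open.

\section{Appendix: Proofs of the Preliminary Lemmas}

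\textit{Proof of Lemma~\ref{lem:hall}:}
As in \cite{Bar}, we look for equations that isolate one block row. Here they are produced by shifts with different slopes, an idea familiar from zigzag decoding \cite{GK}.

It suffices to obtain full row rank for one choice of the $M_i$ over the field $\RR(\varepsilon)$, since a maximal minor is then a nonzero polynomial in their entries. Choose distinct real numbers $x_{ij}$, and let column $j$ of $M_i$ be
\[
\varepsilon^{\,ij}\,(1,\ x_{ij},\ x_{ij}^2,\ \dots)^{\mathsf T},\qquad j=1,\dots,n .
\]
Suppose $\Theta$ has a nonzero left null vector. Let $\mathcal I$ be the set of block rows on which it is nonzero. Write its part on $R\in\mathcal I$ as $\varepsilon^{\phi_R}(\pi_R+O(\varepsilon))$, where $\phi_R$ is an integer and $\pi_R$ is a nonzero real row. Identify $\pi_R$ with a polynomial of degree less than $n_R$.

Consider a block column $g\in E(\mathcal I)$. Suppose that $d_g$ rows $R\in\mathcal I$ have a nonzero block $M_{i(R)}$ there. The indices $i(R)$ are distinct. The $j$th scalar column gives
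\[
\sum_R\varepsilon^{\,\phi_R+i(R)j}\big(\pi_R(x_{i(R)j})+O(\varepsilon)\big)=0 .
\]
The exponents are $d_g$ affine functions of $j$ with distinct slopes. Their minimum is attained by a single function except at the corners of the lower envelope, and there are at most $d_g-1$ corners. For each other $j$, the minimizing row satisfies $\pi_R(x_{i(R)j})=0$. Thus column $g$ supplies at least $n+1-d_g$ roots.

For a fixed $R$, different pairs $(g,j)$ supply different roots, because no $M_i$ is repeated in that row. Since $\pi_R$ has at most $n_R-1$ roots,
\[
\sum_{g\in E(\mathcal I)}(n+1-d_g)\le\sum_{R\in\mathcal I}(n_R-1).
\]
As $\sum_gd_g=\sum_{R\in\mathcal I}k_R$, this contradicts \eqref{hall}. \hfill$\square$

\bigskip
\textit{Proof of Lemma~\ref{lem:glue}:}
The function $\Phi$ is invariant under right translation. Using the right-invariant order, choose a right translate $E'$ of $E$ whose least element is the greatest element of $E$. Then $E\cap E'$ is a single point. For $f=f_S$ and $f=f_T$ we have $f(E\cup E')\ge f(E)+f(E')-f(E\cap E')$. Consequently,
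\[
\Phi(E\cup E')-\Phi(\{\id\})\le2\big(\Phi(E)-\Phi(\{\id\})\big).
\]
If the right side were negative, repeating the construction would make $\Phi$ negative. \hfill$\square$

\bigskip
\textit{Proof of Lemma~\ref{lem:ax}:}
We use Ax's theorem \cite{Ax}. If $\phi_1,\dots,\phi_v$, $v\ge1$, are analytic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants, then $\CC(\phi_1,\dots,\phi_v,e^{\phi_1},\dots,e^{\phi_v})$ has transcendence degree at least $v+1$ over $\CC$. Transcendence methods of this kind were applied to the freeness of other groups of maps in \cite{Pan}.

Pass to a shortest nonempty consecutive subword that is a translation. Its length, again denoted by $r$, is at least two. Put $f_0=\id$ and $f_j=\gamma_j^{\epsilon_j}f_{j-1}$. Then
\begin{equation}\label{incr}
f_j-f_{j-1}=\begin{cases}-h_j\circ f_{j-1},&\epsilon_j=1,\\ \phantom{-}h_j\circ f_j,&\epsilon_j=-1.\end{cases}
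\end{equation}
The difference $f_r-f_0$ is constant. By minimality, no two of $f_0,\dots,f_{r-1}$ differ by a constant.

Let $\Lambda$ be the set of nonzero frequencies of all the $h_j$. We claim that $1$ and the functions $e^{\mathrm i\omega f_j}$, with $\omega\in\Lambda$ and $0\le j<r$, are linearly independent. Each $f_j-\id$ is bounded. So the functions $\mathrm i\omega f_j$ are nonconstant and pairwise distinct modulo constants. The additive group that they generate modulo constants is finitely generated and torsion free. Choose integer combinations $\phi_1,\dots,\phi_v$ of them that form a basis.

The functions $e^{\mathrm i\omega f_j}$ are then constant multiples of distinct nonconstant Laurent monomials in $e^{\phi_1},\dots,e^{\phi_v}$. By \eqref{incr}, every $f_j$ lies in the field $\CC(t,e^{\phi_1},\dots,e^{\phi_v})$, and hence so does every $\phi_i$. By Ax's theorem, the $v+1$ generators of this field are algebraically independent. The claim follows.

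Now sum \eqref{incr} over $j$. The total is constant. By the claim, for each $1\le j<r$ the terms evaluated at $f_j$ sum to a constant. The possible terms are $h_j\circ f_j$, present if $\epsilon_j=-1$, and $-h_{j+1}\circ f_j$, present if $\epsilon_{j+1}=1$. Neither is constant, so both are present or both are absent.

If both are present for some $j$, then $h_j-h_{j+1}$ is constant, and $\gamma_{j+1}\gamma_j^{-1}$ is the required translation. Otherwise $(\epsilon_j,\epsilon_{j+1})=(1,-1)$ for every $1\le j<r$. This forces $r=2$, and the subword itself is the required pair. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Dar} M. Darouach, ``Linear functional observers for systems with delays in state variables,'' \emph{IEEE Trans. Autom. Control}, vol.~46, no.~3, pp.~491--496, 2001.

\bibitem{TNF} H. Trinh, P. T. Nam and T. Fernando, ``Existence and design of functional observers for time-delay systems with delayed output measurements,'' arXiv:2603.09395, 2026.

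\bibitem{TNN} H. Trinh, P. T. Nam and T. N. Nguyen, ``Time-delay compensators for linear systems with delayed output measurements,'' arXiv:2604.17434, 2026.

\bibitem{Tr} H. Trinh, ``On time-delay compensators for delayed-output systems,'' arXiv:2606.10308, 2026.

\bibitem{Son} E. D. Sontag, ``Linear systems over commutative rings: A survey,'' \emph{Ricerche di Automatica}, vol.~7, pp.~1--34, 1976.

\bibitem{LO} E. B. Lee and A. Olbrot, ``Observability and related structural results for linear hereditary systems,'' \emph{Int. J. Control}, vol.~34, pp.~1061--1078, 1981.

\bibitem{QU} A. Quadrat and R. Ushirobira, ``On the Ore extension ring of differential time-varying delay operators,'' in \emph{Accounting for Constraints in Delay Systems}, Springer, 2022, pp.~87--107.

\bibitem{OMR} A. Otto, D. M\"uller and G. Radons, ``Universal dichotomy for dynamical systems with variable delay,'' \emph{Phys. Rev. Lett.}, vol.~118, 044104, 2017.

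\bibitem{Tam} D. Tamari, ``A refined classification of semi-groups leading to generalised polynomial rings with a generalized degree concept,'' in \emph{Proc. Int. Congr. Math.}, Amsterdam, 1954, pp.~439--440.

\bibitem{Bar} L. Bartholdi, with an appendix by D. Kielak, ``Amenability of groups is characterized by Myhill's theorem,'' \emph{J. Eur. Math. Soc.}, vol.~21, pp.~3191--3197, 2019; arXiv:1605.09133.

\bibitem{Fol} E. F{\o}lner, ``On groups with full Banach mean value,'' \emph{Math. Scand.}, vol.~3, pp.~243--254, 1955.

\bibitem{TM} P. K. S. Tam and J. B. Moore, ``Stable realization of fixed-lag smoothing equations for continuous-time signals,'' \emph{IEEE Trans. Autom. Control}, vol.~19, 1974.

\bibitem{Pry} J. D. Pryce, ``A simple structural analysis method for DAEs,'' \emph{BIT}, vol.~41, pp.~364--394, 2001.

\bibitem{Sch} A. Schofield, ``General representations of quivers,'' \emph{Proc. London Math. Soc.}, vol.~65, pp.~46--64, 1992.

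\bibitem{Rei} M. Reineke, ``Dimension expanders via quiver representations,'' \emph{J. Comb. Algebra}, vol.~8, 2024; arXiv:2202.07334.

\bibitem{Ser} J.-P. Serre, \emph{Trees}. Springer, 1980.

\bibitem{GK} S. Gollakota and D. Katabi, ``ZigZag decoding: Combating hidden terminals in wireless networks,'' in \emph{Proc. ACM SIGCOMM}, 2008.

\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp.~252--268, 1971.

\bibitem{Pan} D. Panazzolo, ``PSL(2,$\CC$), the exponential and some new free groups,'' arXiv:1509.00783, 2015.

\end{thebibliography}

\end{document}
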